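\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,hyperref}

\def\rset{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\1{\mathbf 1}
\def\Circ{\mathsf C}
\def\NP{\mathsf{NP}}
\def\Ppoly{\mathsf{P/poly}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A computational barrier to Bayesian inference]{A computational barrier to consistent Bayesian inference, for every prior, in high-dimensional Potts models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper asks whether the quasi-posteriors used to fit large graphical models can be replaced by a genuine posterior with a well-chosen prior. We give a conditional negative answer for three-state Potts models with bounded couplings and no external field, on certain known graphs with $p$ nodes and maximum degree five. Suppose that $\NP\not\subseteq\Ppoly$ and that the sample size satisfies $n\le p^{1/70}$. Then no uniformly consistent procedure that depends on the data only through the sufficient statistic can be computed to accuracy $o(n^{-1/2})$ in polynomial time. This holds even if the algorithm reads the raw observations and only has to succeed on data drawn from the model. In particular, for every prior whose posterior is uniformly consistent in the maximum norm, every polynomial-time sampler has worst-case total variation error tending to one along a sequence of dimensions. Assuming subexponentially secure obfuscation and injective pseudorandom generators, the latter conclusion extends to $n\le p^{1-\delta}$, and the former to every polynomial sample size. On the same models, once $n\gtrsim\log p$, a nodewise quasi-posterior contracts at the rate $\sqrt{\log(np)/n}$ and is sampled in polynomial time. Some genuine posteriors attain this rate too, so the barrier is purely computational.
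\end{abstract}

\section{Introduction}\label{sec:intro}

We study Bayesian estimation of a Markov random field on $p$ nodes from $n$ independent observations. The likelihood of such a model contains a normalizing constant that is expensive to evaluate, and a large literature is devoted to the resulting doubly-intractable posteriors (\cite{murray06}; see \cite{haran26} for a recent survey).

\cite{atchade15} proposed to give up the likelihood. He replaces it by the product of the nodewise conditional likelihoods of \cite{besag74} and \cite{mb06}, drops the symmetry of the parameter, and obtains a quasi-posterior that factorizes over the nodes. The construction is given for general fields, Potts models included. Its contraction is proved there in the Gaussian case, and in \cite{atchade17} for binary fields. Generalized posteriors for discrete fields remain under active development (\cite{arena26,wang26}).

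The argument for this approach is that the known posteriors do not scale. That leaves open whether some other posterior would. The prior is at our disposal: it can be discrete, it can depend on $n$, and it can be designed to cancel a normalizing constant, a device that \cite{atchade15} discusses for Gaussian models. Moreover, the algorithm is not facing an arbitrary input. It holds exact samples from the model, from which the parameter is easy to estimate. Is there a prior whose posterior is both consistent and tractable?

The closest earlier results are those of \cite{montanari15} and \cite{bgs14}. They show that recovering the parameter from the mean of the sufficient statistic, to inverse polynomial accuracy, is $\NP$-hard. Their algorithms are denied the observations, and Montanari shows that estimation becomes easy once the observations are returned. These results therefore do not constrain a posterior sampler, which keeps the data. Other hardness results concern the likelihood on worst-case inputs (\cite{pabbaraju23}), identity testing (\cite{bezakova20}), or fields with hidden nodes (\cite{bmv08,mms21}). We know of none that covers all priors.

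We show that returning the observations does not help, as long as the \emph{answer} is required to depend only on the sufficient statistic. Every posterior meets that requirement. Our models are three-state Potts models without external field, on known graphs of maximum degree five, with couplings bounded by five. Assume $\NP\not\subseteq\Ppoly$ and $n\le p^{1/70}$. Theorem \ref{thm1} states that for suitable graphs, any procedure based on the sufficient statistic and any polynomial-time attempt to compute it satisfy
\[(\text{statistical error})^2+n\,(\text{computational error})^2\ \ge\ \epsilon\]
for some parameter value and infinitely many $p$, where $\epsilon>0$ is universal. It also states that, for some parameter values, the two errors are simultaneously small with vanishing probability. The complexity assumption is necessary. Under a cryptographic assumption, Theorem \ref{thm2} extends the first statement to all polynomial sample sizes and the second to $n\le p^{1-\delta}$. In contrast, a nodewise quasi-posterior is consistent and tractable as soon as $n/\log p\to\infty$, and there is a genuine posterior that is consistent in that regime. Thus on these models, and in these ranges of $n$, a method can have any two of the properties of being Bayesian, consistent and tractable, but not all three.

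The proof exhibits a statistic with which every efficient and accurate estimator must be correlated, and with which no accurate function of the sufficient statistic can be. The correlation identity is the one behind the van Trees inequality (\cite{gill95}). Its use here is modeled on fingerprinting and tracing arguments in data privacy (\cite{dwork09,buv14,cwz23}). We also use ordered-phase gadgets in the spirit of \cite{sly10}. The new ingredient is a Potts model that encodes a counting problem while its sufficient statistic hides the solutions seen in the sample.

Section \ref{sec:general} sets up the classes of procedures that we compare, and Section \ref{sec:potts} states the results. Section \ref{sec:example} works out a six-spin example that contains the statistical mechanism. Section \ref{sec:conclusion} discusses what is left open. The proofs are collected in Section \ref{sec:proof}.

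\section{Likelihood-based and quasi-Bayesian inference of graphical models}\label{sec:general}

Let $G$ be a graph on $\{1,\ldots,p\}$ with edge set $E$. For $\theta\in\rset^E$, the three-state Potts model without external field is
\[f_\theta(y)=\frac{e^{\langle\theta,B(y)\rangle}}{Z(\theta)},\qquad B(y)=\big(\1\{y_j=y_k\}\big)_{jk\in E},\qquad y\in\{0,1,2\}^p .\]
Up to a sign convention, this is the Potts example of \cite{atchade15} with zero diagonal. The true parameter $\theta_\star$ belongs to
\[\Theta(G)=\{\theta\in\rset^E:\ 1/2\le|\theta_e|\le5\ \text{ for all } e\in E\}.\]
The data $X=(Y^{(1)},\ldots,Y^{(n)})$ are i.i.d.\ from $f_{\theta_\star}$, and we write $\PP_{\theta_\star}$ and $\PE_{\theta_\star}$ accordingly. The statistic $T(X)=\sum_iB(Y^{(i)})$ is sufficient. We let $p\to\infty$, with $n=n_p$ bounded by a power of $p$.

A \emph{sufficient procedure} is a random vector $\tilde\theta\in\rset^E$ whose conditional law given $X$ is a Markov kernel that depends on $X$ only through $T(X)$. The kernel can depend arbitrarily on $n$ and $G$, and it need not be computable.

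\begin{example}
A draw from the posterior is a sufficient procedure, for every prior on $\rset^E$. So are the posterior mean and mode, draws from tempered posteriors, and maximum likelihood estimators with any fixed penalty. The same holds when hyperparameters are chosen by marginal likelihood.
\end{example}

An \emph{efficient algorithm} is a sequence of randomized Boolean circuits of size $p^{O(1)}$ that read all of $X$ and output a vector $\hat\theta$ in fixed-point notation. The circuits can depend arbitrarily on $n$, $G$ and the prior. This includes all polynomial-time algorithms. To say that $\hat\theta$ approximates $\tilde\theta$, we allow any \emph{coupling} of the two, that is, any Markov kernel from $X$ to $(\tilde\theta,\hat\theta)$ with the given marginals.

The quasi-Bayesian alternative is built from the conditional laws
\[f^{(j)}_\vartheta(c\mid y_{-j})\propto\exp\Big(\sum_{k\ne j}\vartheta_k\1\{c=y_k\}\Big),\qquad \vartheta\in\rset^{p-1}.\]
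Given priors $\Pi_1,\ldots,\Pi_p$ on $\rset^{p-1}$, the quasi-posterior of \cite{atchade15} is
\begin{equation}\label{eq:quasi}
\check\Pi(\cdot\mid X)=\bigotimes_{j=1}^p\check\Pi_j(\cdot\mid X),\qquad
\check\Pi_j(d\vartheta\mid X)\propto\Pi_j(d\vartheta)\prod_{i=1}^nf^{(j)}_\vartheta\big(Y^{(i)}_j\mid Y^{(i)}_{-j}\big).
\end{equation}
It uses the joint frequencies of whole neighborhoods, so a draw from it is in general not a sufficient procedure.

\section{Potts models of bounded degree}\label{sec:potts}

\subsection{Prior distributions that give contraction}
We first record that the estimation problem is easy. Let $\Pi_j$ be supported on the points of $n^{-1}\mathbb Z^{p-1}\cap[-5,5]^{p-1}$ that have at most five non-zero entries, with weights proportional to $(np)^{-a_0\|\vartheta\|_0}$. Then (\ref{eq:quasi}) is sampled in polynomial time by enumeration, without knowledge of $G$. Let $\theta_{\star\cdot j}\in\rset^{p-1}$ be the couplings at node $j$, extended by zeros. The next result is of a familiar kind (see \cite{atchade17,km17}).

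\begin{proposition}\label{prop:quasi}
There are universal constants $a_0,a_1,a_2$ such that the following holds, with $\epsilon_n=a_1\sqrt{\log(np)/n}$. If $G$ has maximum degree at most five, $\theta_\star\in\Theta(G)$, $p\ge2$ and $n\ge a_2\log p$, then
\[\PE_{\theta_\star}\check\Pi\big(\text{for some } j,\ \operatorname{supp}\vartheta_j\ne\operatorname{supp}\theta_{\star\cdot j}\ \text{or}\ \|\vartheta_j-\theta_{\star\cdot j}\|_\infty>\epsilon_n\ \big|\ X\big)\le\frac1{np}.\]
\end{proposition}

Some genuine posteriors do equally well. We include this consequence of the minimax inequality of \cite{fan72} to show that our lower bounds are not vacuous.

\begin{proposition}\label{prop:prior}
For $G$, $p$ and $n$ as in Proposition \ref{prop:quasi}, there is a prior $\Pi$ on $\Theta(G)$ such that
\[\sup_{\theta_\star\in\Theta(G)}\PE_{\theta_\star}\Pi\big(\|\theta-\theta_\star\|_\infty>3\epsilon_n\mid X\big)\le\frac2{np}.\]
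\end{proposition}
\begin{proof}
See Section \ref{sec:proof:prop} for both propositions.
\end{proof}

\subsection{Hardness of every consistent posterior}
Our main assumption is a standard worst-case one.

\begin{assumption}\label{H1}
$\NP\not\subseteq\Ppoly$, that is, satisfiability cannot be decided by circuits of polynomial size.
\end{assumption}

Put $\varrho(x)=\min(x^2,1)$. Given a coupling of $\tilde\theta$ and $\hat\theta$ on a graph $G_p$, and $\epsilon>0$, define
\begin{align*}
\mathcal R_p&=\sup_{\theta_\star\in\Theta(G_p)}\ \max_e\ \PE_{\theta_\star}\big[\varrho(\tilde\theta_e-\theta_{\star e})+n\,\varrho(\hat\theta_e-\tilde\theta_e)\big],\\
\mathcal S_p&=\inf_{\theta_\star\in\Theta(G_p)}\PP_{\theta_\star}\Big(\|\tilde\theta-\theta_\star\|_\infty\le\epsilon\ \text{ and }\ \|\hat\theta-\tilde\theta\|_\infty\le\epsilon/\sqrt n\Big).
\end{align*}

\begin{theorem}\label{thm1}
Assume H\ref{H1}. There are a universal constant $\epsilon\in(0,1/8]$ and graphs $G_p$ of maximum degree at most five with the following property. For every sequence $n\le p^{1/70}$, every sufficient procedure, every efficient algorithm and every coupling of the two,
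\[\textup{(a)}\quad\limsup_{p\to\infty}\mathcal R_p\ge\epsilon,\qquad\qquad\textup{(b)}\quad\liminf_{p\to\infty}\mathcal S_p=0.\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:thm}.
\end{proof}

Part (a) applies to procedures that are only consistent one coordinate at a time. For instance, if the posterior means are uniformly consistent, then they cannot all be computed with error $o(n^{-1/2})$. The error of the computation must be at least of the order of the parametric rate.

Larger sample sizes can be reached under a stronger assumption. Call two distributions $(s,\eta)$-\emph{indistinguishable} if every circuit of size at most $s$ accepts them with probabilities that differ by at most $\eta$.

\begin{assumption}\label{H2}
There are polynomial-time computable injective maps $\mathsf G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$, and a randomized polynomial-time algorithm $\mathcal O$ that, given $1^\lambda$ and a circuit, always returns an equivalent circuit. For some $\gamma>0$ and all large $\lambda$, the following pairs are $(2^{\lambda^\gamma},2^{-\lambda^\gamma})$-indistinguishable: the image under $\mathsf G$ of a uniform string and a uniform string of length $2\lambda$; and $\mathcal O(1^\lambda,\Circ)$ and $\mathcal O(1^\lambda,\Circ')$, for equivalent circuits $\Circ,\Circ'$ of the same size $\lambda^{O(1)}$.
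\end{assumption}

These are subexponentially secure injective pseudorandom generators and indistinguishability obfuscation (\cite{barak12,jls21}).

\begin{theorem}\label{thm2}
Assume H\ref{H2}, and let $\delta\in(0,1)$. With the same $\epsilon$, there are graphs $G_p$ of maximum degree at most five such that for every sufficient procedure, efficient algorithm and coupling,
\begin{enumerate}[\upshape(a)]
\item $\liminf_p\mathcal R_p\ge\epsilon$ for every polynomially bounded sequence $n$;
\item $\lim_p\mathcal S_p=0$ for every sequence $n\le p^{1-\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:thm}.
\end{proof}

We now specialize to posterior sampling. Here the prior may also range over graphs. Let $\Pi$ be any prior on $\rset^{p(p-1)/2}$, possibly depending on $n$ and $G_p$. Round the posterior draw to a dyadic grid of mesh at most $\epsilon/\sqrt n$. Let $\Delta(X)$ be the total variation distance between the law of the rounded draw and the law of the output of an efficient algorithm, given $X$. Finally set
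\[U(\theta_\star)=\{\theta:\ \theta\text{ vanishes off }G_p,\ \|\theta-\theta_\star\|_\infty\le\epsilon\}.\]

\begin{corollary}\label{cor}
\begin{enumerate}[\upshape(i)]
\item In the setting of Theorem \ref{thm1} or of Theorem \ref{thm2}(b), for every prior and every efficient algorithm,
\[\liminf_{p\to\infty}\ \inf_{\theta_\star\in\Theta(G_p)}\PE_{\theta_\star}\big[\Pi(U(\theta_\star)\mid X)-\Delta(X)\big]\le0.\]
In particular, if $\inf_{\theta_\star}\PE_{\theta_\star}\Pi(U(\theta_\star)\mid X)\to1$, then $\limsup_p\sup_{\theta_\star}\PE_{\theta_\star}\Delta(X)=1$.
\item In the setting of Theorem \ref{thm2}(a), suppose that the prior vanishes off $G_p$ and that a posterior draw satisfies $\sup_{\theta_\star,e}\PE_{\theta_\star}\varrho(\theta_e-\theta_{\star e})\to0$. Then $\sup_{\theta_\star}\PE_{\theta_\star}\Delta(X)\ge\epsilon/(2n)$ for large $p$. So the posterior has no sampler whose running time is polynomial in $p$ and in the inverse of the total variation error.
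\end{enumerate}
\end{corollary}
\begin{proof}
See Section \ref{sec:proof:cor}.
\end{proof}

\begin{remark}[sharpness]
Suppose that $n/\log p\to\infty$. Let $\bar\theta(X)$ be a draw from (\ref{eq:quasi}), with each coupling read at its smaller endpoint. Let $X'$ be uniform among the data sets with $T(X')=T(X)$. Then $X'$ has the law of $X$, so $\bar\theta(X')$ is a sufficient procedure with the rate $\epsilon_n$.
\begin{enumerate}
\item \emph{H\ref{H1} is necessary.} If $\NP\subseteq\Ppoly$, then $X'$ can be generated almost uniformly from $T(X)$ by circuits of polynomial size (\cite{jvv86}). Both conclusions of Theorem \ref{thm1} then fail.
\item \emph{The tolerance $n^{-1/2}$ is sharp up to a factor of order $\sqrt{\log p}$.} Indeed $\bar\theta(X)$ is efficiently computable and is within $2\epsilon_n$ of $\bar\theta(X')$ with high probability.
\item \emph{The exponent in Theorem \ref{thm2}(b) is sharp.} Add independent $\mathbf N(0,(\log p)^{-2})$ noise to each coordinate of $\bar\theta(X)$ and of $\bar\theta(X')$. Both remain consistent. With high probability their conditional laws are within $O(\sqrt p\,\epsilon_n\log p)$ in total variation. Hence $\mathcal S_p\to1$ for this pair when $n\ge p^{1+\delta}$.
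\end{enumerate}
\end{remark}

\section{A six-spin example}\label{sec:example}

Let $v=(u,x)$, with $u,x\in\{0,1,2\}^3$. Let $S(v)\in\{0,1\}^6$ list the three indicators $\1\{x_j=u_j\}$ and the three indicators $\1\{x_j=x_k\}$. Denote their respective sums by $D$ and $M$. The \emph{pattern} $\ell(u)=\ell(v)\in\{1,\ldots,5\}$ is the partition of $\{1,2,3\}$ induced by $u$, and $|\ell|\in\{3,6\}$ is the number of triples with pattern $\ell$. For $t\in\rset$ and a positive probability vector $\Phi$ on the five patterns, define the probability distribution
\[Q_{t,\Phi}(v)\propto\frac{\Phi(\ell(u))}{|\ell(u)|}\,2^{D}e^{tM}.\]
This is a triangle with coupling $t$, attached by three edges to an environment $u$. We show that a change in $t$ can be offset by a change in $\Phi$, leaving the means of all six edge statistics fixed.

Expanding $b^M=\prod_{j<k}(1+(b-1)\1\{x_j=x_k\})$ gives
\[\sum_xa^Db^M=(a+2)^3+(b-1)(a+2)\sum_{j<k}P_{jk}+(b-1)^2(b+2)P_{123}.\]
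Here $P_{jk}$ is $a^2+2$ if $u_j=u_k$ and $2a+1$ otherwise, and $P_{123}$ is $a^3+2$, $a^2+a+1$ or $3a$ according as $u$ has one, two or three colors. Differentiating at $a=b=2$ gives Table \ref{table:1}.

\begin{table}[h]
\begin{center}
\begin{tabular}{cccc}
\hline
colors in $u$ & $\sum_x2^{D+M}$ & $\sum_xM\,2^{D+M}$ & $\sum_xD\,2^{D+M}$\\
\hline
1 & 176 & 324 & 324\\
2 & 156 & 254 & 232\\
3 & 148 & 228 & 198\\
\hline
\end{tabular}
\caption{Exact sums at $t=\log2$. The determinant is $3072$.}\label{table:1}
\end{center}
\end{table}

For $u$ with $r$ colors put $\mu_t(r)=(1,\PE[M\mid u],\PE[D\mid u])$, which does not depend on $\Phi$. By the table, these three vectors are linearly independent at $t_0=\log2$. So the system
\[\sum_{r=1}^3\pi_t(r)\mu_t(r)=\frac13\sum_{r=1}^3\mu_{t_0}(r)\]
has a smooth positive solution $\pi_t$ on a compact interval $I\subset[1/2,1]$ with $t_0$ in its interior. Choose $\Phi_t$, equal on the three two-color patterns, so that $u$ has $r$ colors with probability $\pi_t(r)$ under $Q_t:=Q_{t,\Phi_t}$. Then $\Phi_t$ and $Q_t$ are smooth and positive on $I$, and by symmetry
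\begin{equation}\label{eq:const}
\sum_vQ_t(v)S(v)\quad\text{does not depend on } t\in I.
\end{equation}

A sample of size $n$ from $Q_t$ carries Fisher information of order $n$ about $t$. Its edge counts carry only a bounded amount.

\begin{lemma}\label{lem:info}
Let $V_1,\ldots,V_n$ be i.i.d.\ from $Q_t$ and $\Sigma=\sum_iS(V_i)$. There is a universal constant $C$ such that for all $n$ and $t\in I$,
\[\PE\Big(\PE\Big[\sum_{i=1}^n\partial_t\log Q_t(V_i)\ \Big|\ \Sigma\Big]\Big)^2\le C.\]
\end{lemma}
\begin{proof}
See Section \ref{sec:proof:info}.
\end{proof}

In the proof of the theorems, the environment is a large Potts model, and $\Phi$ counts the solutions of a satisfiability problem specified by its couplings. A sufficient procedure can estimate $t$ by solving that counting problem. An efficient algorithm cannot. It has to learn $t$ from features of the sample that are absent from $T(X)$, and this leaves a detectable trace in its output.

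\section{Some concluding remarks}\label{sec:conclusion}

Quasi-posteriors are usually presented as a compromise that better priors or samplers might one day make unnecessary. Under H\ref{H1}, and for the models studied here, that cannot happen when $n\le p^{1/70}$. A method that is uniformly consistent and tractable has to violate the sufficiency principle, and hence the likelihood principle.

The results are worst-case statements about specially constructed graphs, and the exponent $1/70$ has not been optimized. The proof uses the symmetry among three colors, and it covers neither the Ising model nor external fields. It says nothing about Gaussian models, whose likelihood can be evaluated. When the graph is unknown, Corollary \ref{cor} includes the absence of false edges in the definition of consistency. We do not know whether a posterior that keeps many tiny false edges can escape the barrier.

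\section{Proofs}\label{sec:proof}

Below, $c$ and $C$ are positive universal constants whose values may change, and distances between laws are in total variation. We prove Lemma \ref{lem:info}, construct a counting problem that stays hard when solutions are revealed, embed it in a Potts model, and then combine these ingredients.

\subsection{Proof of Lemma \ref{lem:info}}\label{sec:proof:info}
By (\ref{eq:const}), $\partial_tQ_t$ lies in the space of vectors $\xi$ with $\sum_v\xi(v)=0$ and $\sum_v\xi(v)S(v)=0$. This space has a basis of integer vectors, in which $\partial_tQ_t$ has bounded coordinates. So it suffices to bound the $L^2$ norm of $\PE[\sum_i\xi(V_i)/Q_t(V_i)\mid\Sigma]$ for one basis vector. Write it as
\[\xi=\sum_{j=1}^r(\1_{v_j^+}-\1_{v_j^-}),\qquad\text{where}\quad\sum_jS(v_j^+)=\sum_jS(v_j^-).\]
We may assume $n\ge r$. Let $U^\pm$ be the average of $\prod_j\1\{V_{i_j}=v_j^\pm\}/Q_t(v_j^\pm)$ over all $r$-tuples of distinct indices. For every function $g$,
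\[\PE[U^\pm g(\Sigma)]=\PE\,g\Big(\sum_jS(v_j^\pm)+\sum_{i>r}S(V_i)\Big),\]
and hence $\PE[U^+-U^-\mid\Sigma]=0$. Now write each factor in $U^\pm$ as one plus a bounded centered variable, and expand. This gives
\[U^+-U^-=\frac1n\sum_i\frac{\xi(V_i)}{Q_t(V_i)}+R,\]
where $R$ is a bounded number of completely degenerate $U$-statistics of order at least two. Thus $\PE R^2\le C/n^2$. The conditional expectation to be bounded is $-n\,\PE[R\mid\Sigma]$, and the lemma follows. \qed

\subsection{Counts that stay hidden when solutions are revealed}
Consider a circuit $\Circ(z,\ell,a)$ whose inputs are an instance $z$, a label $\ell\in\{1,\ldots,5\}$ and a witness $a$. Its size counts gates and input bits. Put
\[W_\ell(z)=\{a:\Circ(z,\ell,a)=1\},\qquad\Phi^z(\ell)=|W_\ell(z)|\Big/\sum_{\ell'}|W_{\ell'}(z)|.\]
We say that $\Circ$ is $(n,s,\eta)$-\emph{hiding} if there are distributions $\mathcal D_t$, $t\in I$, on instances with two properties.
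\begin{enumerate}[(i)]
\item Every $z$ in the support of $\mathcal D_t$ has all $W_\ell(z)$ nonempty, and $\|\Phi^z-\Phi_t\|_\infty\le\eta/n$.
\item Fix labels $\ell_1,\ldots,\ell_n$. Draw $z\sim\mathcal D_t$, and then independent uniform $a_i\in W_{\ell_i}(z)$. The laws of $(z,a_1,\ldots,a_n)$ for any two values of $t$ are $(s,\eta)$-indistinguishable.
\end{enumerate}

\begin{lemma}\label{lem:hide}
\begin{enumerate}
\item Under H\ref{H1}, there are circuits $\Circ_\lambda$ of size between $\lambda$ and $C\lambda^9$ such that for every $q$ and infinitely many $\lambda$, $\Circ_\lambda$ is $(n,\lambda^q,C\lambda^{-4})$-hiding for all $n\le\lambda$.
\item Under H\ref{H2}, there are a constant $q_0$ and circuits $\Circ_\lambda$ of size between $\lambda$ and $\lambda^{q_0}$ such that for every $q$ and all large $\lambda$, $\Circ_\lambda$ is $(n,\lambda^q,\lambda^{-q})$-hiding for all $n\le\lambda^q$.
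\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we choose an integer $N$ and arrange that $|W_\ell(z)|=N_\ell:=\lceil N\Phi_t(\ell)\rceil$. Then $N_\ell\ge cN$ and $\|\Phi^z-\Phi_t\|_\infty\le C/N$, which will give (i).

(1) Encode a 3-CNF formula in $\lambda$ variables by $(2\lambda)^3$ bits, one for each possible clause. We claim that for every $q'$ and infinitely many $\lambda$, there are $(\lambda^{q'},\lambda^{-q'})$-indistinguishable distributions $\mathcal F_0$ on unsatisfiable formulas and $\mathcal F_1$ on uniquely satisfiable formulas. Suppose not, and apply the minimax theorem as in \cite{ly94}. For all large $\lambda$ we get a random circuit of polynomial size whose acceptance probability on each uniquely satisfiable formula exceeds by $\lambda^{-q'}$ that on each unsatisfiable formula. By Hoeffding's inequality and a union bound, a threshold of polynomially many independent copies separates the two sets without error. The reduction of \cite{vv86} from satisfiability to this promise problem, made deterministic as in \cite{adleman78}, then gives $\NP\subseteq\Ppoly$. This proves the claim.

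Take $N=\lambda^6$. An instance is a $5\times N$ table of formulas. A witness for $\ell$ is a position $j$ together with a satisfying assignment of entry $(\ell,j)$. It is checked by a circuit of size $O(N\lambda^3)$. Under $\mathcal D_t$, a uniformly random set of $N_\ell$ positions of row $\ell$ is filled from $\mathcal F_1$ and the rest from $\mathcal F_0$, all independently.

The entries drawn from $\mathcal F_0$ are never used by a witness. Replace them one at a time by draws from $\mathcal F_1$, fixing the other entries and the witnesses inside the distinguishing circuit. For $q'$ large, this changes its acceptance probability by at most $5N\lambda^{-q'}\le\lambda^{-4}$. The table is now i.i.d.\ from $\mathcal F_1$ and independent of the revealed positions. These positions are within $Cn^2/N\le C\lambda^{-4}$ of being i.i.d.\ uniform. The resulting law does not involve $t$, which proves (ii).

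(2) We use the punctured programming technique of \cite{sw14}. Take $N=4^{\lceil\log^2\lambda\rceil}$. From $\mathsf G$ one obtains the following two objects, with keys of size polynomial in $\lambda$ (\cite{ggm86,bw13,lr88}).
\begin{itemize}
\item A function $F:\{1,\ldots,5\}\times\{1,\ldots,N\}\to\{0,1\}^\lambda$ that can be punctured at any point $\zeta$. The punctured key evaluates $F$ off $\zeta$, and given this key $F(\zeta)$ is indistinguishable from uniform, with advantage $\lambda^{O(1)}2^{-\lambda^\gamma}$.
\item Efficiently invertible permutations $P_1,\ldots,P_5$ of $\{1,\ldots,N\}$ that polynomial-size oracle circuits distinguish from independent uniform permutations only with advantage $\lambda^{-\omega(1)}$.
\end{itemize}
Let $A=\{(\ell,j):P_\ell^{-1}(j)\le N_\ell\}$. Under $\mathcal D_t$, the instance $z$ is the obfuscation of the program that accepts $(\ell,j,b)$ if and only if $(\ell,j)\in A$ and $b=F(\ell,j)$. The circuit $\Circ_\lambda$ is a universal circuit that runs $z$, and $a=(j,b)$. All programs below are padded to a common size $\lambda^{O(1)}$ that does not depend on $n$.

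Order the $5N$ pairs $(\ell,j)$. Let $\mathsf P_\zeta$ be the same program with $A$ enlarged by all pairs before $\zeta$, and $\mathsf P_{\zeta+}$ the one in which $\zeta$ is added as well. If $\zeta\in A$ these are equivalent. If $\zeta\notin A$, no witness uses $\zeta$, so all witnesses can be produced from the key punctured at $\zeta$. Let $\mathsf P[\omega]$ use that key to act as $\mathsf P_\zeta$ off $\zeta$, and accept $(\zeta,b)$ if and only if $\mathsf G(b)=\omega$. For $\omega=\mathsf G(F(\zeta))$ it is equivalent to $\mathsf P_{\zeta+}$, since $\mathsf G$ is injective. For uniform $\omega$ it is equivalent to $\mathsf P_\zeta$, except with probability $2^{-\lambda}$. The two choices of $\omega$ are indistinguishable given the punctured key.

Summing over $\zeta$, and using the security of $\mathcal O$ for equivalent programs, we can replace $z$ by an obfuscation of the program that only tests $b=F(\ell,j)$. The total advantage is $N\lambda^{O(1)}(2^{-\lambda^\gamma}+2^{-\lambda})=\lambda^{-\omega(1)}$. The new program involves neither the $P_\ell$ nor $t$. So the $P_\ell$ can be replaced by uniform permutations, after which the revealed positions are within $Cn^2/N$ of being i.i.d.\ uniform. This proves (ii).
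\end{proof}

\subsection{A gadget that stores one color}
Let $K(u,x)=1/2$ if $x=u$, and $K(u,x)=1/4$ otherwise.

\begin{lemma}\label{lem:gadget}
For each $k\ge2$ there is a Potts model on a graph with $O(k^3)$ vertices, maximum degree five, couplings in $[1/2,5]$, and $k$ terminals of degree one. There is also a joint law $\nu$ of a color $u$, called the phase, and a configuration $Y$, with terminal colors $x_1,\ldots,x_k$, such that:
\begin{enumerate}[\upshape(a)]
\item The law of $Y$ is within $Ck^48^{-k}$ of the Potts law.
\item The phase is uniform, and given $u$ the $x_j$ are i.i.d.\ with law $K(u,\cdot)$.
\item The law of $B(Y)$ given $(u,x_1,\ldots,x_k)$ depends only on $s=(\1\{x_j=u\})_{j\le k}$. Call it $\kappa_s$.
\item If $\bar s,\bar s'$ are obtained from $s,s'$ by exchanging their $j$-th coordinates, then the convolutions $\kappa_s*\kappa_{s'}$ and $\kappa_{\bar s}*\kappa_{\bar s'}$ are within $Ck^42^{-k}$.
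\end{enumerate}
\end{lemma}

\begin{proof}
Take the grid $\{0,\ldots,6k^2\}\times\{-3k,\ldots,3k\}$, with all couplings equal to $5$. Put $o_j=((6j-3)k,0)$ and $\Lambda_j=o_j+[-2k,2k]^2$. Attach terminal $j$ to $o_j$ by an edge whose coupling $\beta$ is chosen below.

We use standard facts on the random-cluster measure $\phi$ with cluster weight $3$ (\cite{grimmett06}, Chapters 1, 3 and 4). The Potts law is obtained by drawing bonds from $\phi$ and coloring the open clusters independently and uniformly. The measure $\phi$ satisfies the FKG inequality and the domain Markov property. Given all other edges, a grid edge is closed with probability at most $3e^{-5}<1/48$. Each terminal edge is open, independently of everything else, with probability $\tau=(e^\beta-1)/(e^\beta+2)$.

Let $\rho$ be the probability that $o_j$ is connected to $\partial\Lambda_j$ under the wired measure on $\Lambda_j$. Counting dual circuits gives $1-\rho\le\sum_{r\ge4}r16^{-r}<1/2$. Choose $\beta$ so that $\tau\rho=1/4$. Then $e^\beta\in[2,4]$.

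Let $\mathcal G$ be the event that each annulus $\{k\le\|\cdot-o_j\|_\infty\le2k\}$ contains an open circuit around $o_j$, and that an open path crosses the grid from left to right at heights less than $k$ in absolute value. If $\mathcal G$ fails, some self-avoiding dual path crosses $k$ closed edges. Hence $\phi(\mathcal G^c)\le Ck^316^{-k}$. On $\mathcal G$, the crossing meets every such circuit, so all of them lie in one cluster. We call it the main cluster. Let $J_j$ indicate that terminal $j$ is connected to $\partial\Lambda_j$. On $\mathcal G$, terminal $j$ lies in the main cluster if and only if $J_j=1$, and the other terminals lie in distinct clusters.

Condition on all grid edges with no endpoint in the interior of a box being open. The boxes then become independent and wired. By FKG, $J=(J_j)$ is therefore stochastically dominated by i.i.d.\ Bernoulli$(1/4)$ variables. In the other direction, condition on the outermost open circuit in the $j$-th annulus. The measure inside it is wired, so by FKG $o_j$ is connected to the circuit with probability at least $\rho$. Thus $\phi(J_j=1)\ge1/4-2\phi(\mathcal G^c)$. A monotone coupling now shows that $J$ is within $2k\phi(\mathcal G^c)$ of the product law.

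Define $\nu$ as follows. Draw $J$ from the product law, draw the bonds from $\phi(\cdot\mid\mathcal G,J)$, color the clusters uniformly, and let $u$ be the color of the main cluster. The law of bonds and colors is within $(2k+2)\phi(\mathcal G^c)$ of the original one, which gives (a). Independently for each $j$, $x_j$ equals $u$ with probability $1/4$ and is otherwise uniform, which gives (b). For (c), exchange the two colors other than $u$ inside the outermost open circuit of the $j$-th annulus, terminal $j$ included. This preserves $\nu$, $u$, $B(Y)$ and the other terminals.

For (d), take two independent copies of the bonds and colors under the original law. Except with probability $Ck^38^{-k}$, the $j$-th annulus contains a circuit around $o_j$ that is open in both copies, by the same count of dual paths. Take the outermost one, and let $c$ and $c'$ be its colors in the two copies. Exchange the bonds and colors inside it, terminal $j$ included, applying the transposition of $c$ and $c'$ to the colors that move. If there is no such circuit, do nothing.

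This map is an involution. It preserves $B(Y)+B(Y')$. It also preserves the product law, because the weight of a configuration is a product over edges of factors that depend only on the bond and on whether the edge is monochromatic. Suppose that the circuit exists and that the two configurations and their images lie in $\mathcal G$. Then the phases are $c$ and $c'$ both before and after, so the map exchanges $s_j$ and $s_j'$ and fixes the other coordinates. Consequently, under $\nu\otimes\nu$, the law of $(s,s',B(Y)+B(Y'))$ is invariant under this exchange up to $Ck^48^{-k}$. By (b), each value of $(s,s')$ has probability $4^{-k}$, and (d) follows.
\end{proof}

\subsection{Embedding a circuit in a Potts model}

\begin{lemma}\label{lem:embed}
Let $\Circ$ have size $L$. There are a graph $\Gamma$ with $O(L^7)$ vertices and maximum degree five, an edge $e$ of $\Gamma$, and a Markov kernel $R(\cdot\mid z,v,a)$ to configurations on $\Gamma$, defined for $a\in W_{\ell(v)}(z)$, with the following properties. Let $z$ have all $W_\ell(z)$ nonempty, and let $\bar R(\cdot\mid z,v)$ be the average of $R(\cdot\mid z,v,a)$ over $a\in W_{\ell(v)}(z)$.
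\begin{enumerate}[\upshape(i)]
\item For each $t\in I$ there is $\theta(z,t)\in\Theta(\Gamma)$, with $e$-th coordinate $t$, such that $f_{\theta(z,t)}$ is within $Ce^{-L}$ of $\sum_vQ_{t,\Phi^z}(v)\bar R(\cdot\mid z,v)$.
\item $R$ is a mixture of deterministic maps of $(z,v,a)$, each computed by a circuit of size $L^{O(1)}$.
\item Let $Y^{(i)}\sim\bar R(\cdot\mid z,v_i)$ be independent, $i\le n$. The law of $\sum_iB(Y^{(i)})$ changes by at most $Cne^{-L}$ if $(v_i)$ is replaced by another sequence with the same value of $\sum_iS(v_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a coloring problem.} Call a three-coloring of a signed graph valid if the positive edges are monochromatic and the negative edges are not. We need a reduction that preserves the number of solutions. Such reductions are known (\cite{barbanchon04}), and we give a short one.

Start with a negative triangle $\alpha_0,\alpha_1,\alpha_2$, and name the colors so that $\alpha_i$ has color $i$ modulo $3$. Write $\Circ$ with NAND gates. For each wire $g$, and for one extra wire $g_0$, add a negative triangle $g[0],g[1],g[2]$, and join $g[i]$ negatively to $\alpha_i$. Its valid colorings are $g[i]\mapsto i+\sigma_g$ with $\sigma_g=\pm1$, and we read $\sigma_g$ as the value of the wire.

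A new vertex joined negatively to $g[0]$, $g'[1]$ and $g''[2]$ has no available color if $\sigma_g=\sigma_{g'}=\sigma_{g''}$, and exactly one otherwise. For a gate with inputs $g,g'$ and output $g''$, impose this constraint on $(g,g',g'')$, $(g,g_0,g'')$ and $(g',g_0,g'')$. This forces $\sigma_{g''}$ to be the opposite of the majority of $\sigma_g,\sigma_{g'},\sigma_{g_0}$, which is a NAND gate when $g_0$ is false. An edge of sign $\sigma$ from $g[0]$ to $\alpha_1$ forces $\sigma_g=\sigma$. Use such edges to make $g_0$ false, to make the output true, and to fix the bits of $z$.

Encode the label on three input wires $g_1,g_2,g_3$, as the pattern of the \emph{output vertices} $g_1[2],g_2[2],g_3[1]$. The colors $(0,0,0)$, $(0,0,2)$, $(0,1,0)$, $(1,0,0)$ and $(0,1,2)$ give the five patterns, and we make the circuit reject the other three possibilities. Finally, replace each vertex by a path of positive edges, so that all degrees are at most three.

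We obtain a signed graph with $h$ vertices, $L\le h\le CL$, in which only the signs depend on $z$. Each pair $(\ell,a)$ with $a\in W_\ell(z)$ corresponds to exactly six valid colorings. So the number of valid colorings that give the output vertices the colors $u$ is
\begin{equation}\label{eq:count}
6\,|W_{\ell(u)}(z)|\,/\,|\ell(u)|.
\end{equation}

\emph{Step 2: the Potts model.} Let $k=90h^2$, and replace each vertex by a copy of the gadget of Lemma \ref{lem:gadget}. Replace each edge of sign $\pm$ by $60h$ \emph{links} of coupling $\pm\log2$, each joining new terminals of the two gadgets. There are at most $k$ links. Join one further terminal from each output gadget in a triangle with couplings $t$, and let $e$ be an edge of this triangle. This defines $\Gamma$ and $\theta(z,t)$. The number of vertices is $O(hk^3)=O(L^7)$.

The law $f_{\theta(z,t)}$ is the product of the gadget laws, reweighted by a function of the terminals that varies by a factor of at most $2^ke^3$. Replacing each gadget law by $\nu$ therefore changes it by at most $C2^khk^48^{-k}\le Ce^{-L}$. After this replacement, the phases form a coloring of the signed graph.

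By Lemma \ref{lem:gadget}(b), before reweighting the two ends of a link agree with probability $3/8$ if their phases agree, and $5/16$ otherwise. Summing over these two terminals, a negative link has weight $26/32$ or $27/32$ in the two cases, and a positive link has weight $22/16$ or $21/16$. So all valid colorings have the same link weight, and an invalid one loses a factor of at least $(27/26)^{60h}$. The coloring is thus invalid with probability at most $e^33^h(26/27)^{60h}\le e^{3-h}$. We condition on its being valid.

\emph{Step 3: the kernel.} In the conditioned law, let $u$ be the phases of the output gadgets and $x$ the colors of the triangle. By (\ref{eq:count}), $v=(u,x)$ has law $Q_{t,\Phi^z}$. Given $v$, the witness $a$ is uniform on $W_{\ell(v)}(z)$. Given $(v,a)$, the configuration is generated as follows, and we take this as the definition of $R$.
\begin{itemize}
\item Choose uniformly a valid coloring $(c_\alpha)$ that corresponds to $(\ell(v),a)$ and has output colors $u$. Give the triangle the colors $x$.
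\item Independently for each link between gadgets $\alpha$ and $\alpha'$, draw its ends $(y,y')$ with probability proportional to $K(c_\alpha,y)K(c_{\alpha'},y')2^{\pm\1\{y=y'\}}$. Draw each unused terminal from $K(c_\alpha,\cdot)$.
\item Fill in each gadget independently from $\nu$, conditioned on its phase and its terminals.
\end{itemize}
The kernel does not involve $t$, and (i) is proved.

For (ii), draw in advance the outcome of each random choice, for every possible value of the variables on which it is conditioned. The coloring is then obtained by evaluating $\Circ$ and permuting the colors. The configuration of a gadget is a function of at most four colors, three signs and $x$. It can be read from a table with a bounded number of rows.

\emph{Step 4: the sufficient statistic.} For each link, record whether it is monochromatic and whether each end agrees with its phase. By color symmetry, the law of these three indicators depends only on the sign of the link, since the sign determines whether the two phases agree. An unused terminal agrees with its phase with probability $1/2$. So the joint law of all these indicators is the same for all $(v,a)$ and all valid colorings.

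Condition on these indicators in all $n$ samples. By Lemma \ref{lem:gadget}(c), the summed statistics of the different gadgets are independent, and each has a law of the form $\kappa_{s_1}*\cdots*\kappa_{s_n}$. The sequence $(v_i)$ therefore enters the law of $\sum_iB(Y^{(i)})$ in only two ways. It determines the three counts on the triangle, which are coordinates of $\sum_iS(v_i)$. And for each output gadget it determines one column of the binary array with rows $s_1,\ldots,s_n$. The sum of that column is also a coordinate of $\sum_iS(v_i)$. Two binary columns with the same sum differ by at most $n$ transpositions. By Lemma \ref{lem:gadget}(d), the total change is at most $Cnk^42^{-k}\le Cne^{-L}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{sec:proof:thm}
Let $G_p$ consist of $m$ disjoint copies of the graph $\Gamma$ built from $\Circ_\lambda$, together with isolated vertices. Let $e_b$ be the distinguished edge of copy $b$. We choose the parameters as follows.
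\begin{itemize}
\item For Theorem \ref{thm1}, take $\lambda=\lfloor p^{1/70}\rfloor$ and $m=\lambda^2$.
\item For Theorem \ref{thm2}, take $\lambda=\lfloor p^{\delta/(20q_0)}\rfloor$ and $m=\lfloor p^{1-\delta/2}\rfloor$.
\end{itemize}
In both cases the copies use at most $p$ vertices for large $p$, and $p\le\lambda^{O(1)}$.

Fix an efficient algorithm. All the circuits used below have size at most $\lambda^q$ for some $q$ that depends on the algorithm and on the growth of $n$. Apply Lemma \ref{lem:hide} with a sufficiently large $q$. For Theorem \ref{thm1}, restrict attention to $p=\lambda^{70}$ with $\lambda$ in the infinite set that it provides. Then $\Circ_\lambda$ is $(n,\lambda^q,\eta)$-hiding, and
\begin{equation}\label{eq:small}
nm(\eta+ne^{-L})\to0.
\end{equation}
In part (b) of either theorem we also have $n/m\to0$.

\emph{Two experiments.} Let $w$ be the squared cosine density on $I$ that vanishes at the endpoints. Independently for $b=1,\ldots,m$, draw $t_b\sim w$ and then $V_{b1},\ldots,V_{bn}$ i.i.d.\ from $Q_{t_b}$. In Experiment 1 draw $z_b\sim\mathcal D_{t_b}$. In Experiment 0 draw $z_b\sim\mathcal D_{t_0}$, where $t_0=\log2$. In both, draw $a_{bi}$ uniformly from $W_{\ell(V_{bi})}(z_b)$, and generate copy $b$ of observation $i$ from $R(\cdot\mid z_b,V_{bi},a_{bi})$. Isolated vertices get uniform colors. Call the result $X$, and draw $(\tilde\theta,\hat\theta)$ from the coupling. We write $\PP_1$ and $\PP_0$ for the two laws, and $\mathbf t$, $\mathbf V$ for the collections of all $t_b$ and $V_{bi}$.

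In Experiment 1 put $\theta_\star=(\theta(z_b,t_b))_{b\le m}\in\Theta(G_p)$. The laws $Q_{t_b}$ and $Q_{t_b,\Phi^{z_b}}$ are within $C\eta/n$. By Lemma \ref{lem:embed}(i) and (\ref{eq:small}), the law of $(\theta_\star,X)$ is therefore within $Cm(\eta+ne^{-L})=o(1/n)$ of the law in which $X$ is an exact sample from $f_{\theta_\star}$. So it suffices to prove the two bounds under $\PP_1$, on average over $\theta_\star$.

Let $\hat t_b$ and $\tilde t_b$ be the projections onto $I$ of $\hat\theta_{e_b}$ and $\tilde\theta_{e_b}$. Define
\[H_b=\frac{w'(t_b)}{w(t_b)}+\sum_{i=1}^n\partial_t\log Q_{t_b}(V_{bi}),\qquad\Sigma_b=\sum_{i=1}^nS(V_{bi}),\qquad\bar H_b=\PE[H_b\mid t_b,\Sigma_b].\]
By Lemma \ref{lem:info} there is a universal $C_0\ge1$ such that
\begin{equation}\label{eq:moments}
\PE H_b^2\le C_0^2n,\qquad\PE\bar H_b^2\le C_0^2.
\end{equation}
We take $\epsilon=1/(8C_0^2)$.

\emph{The algorithm is correlated with $H_b$.} In Experiment 0, $\hat\theta$ is independent of $\mathbf t$ given $\mathbf V$. So given $(\mathbf V,\hat\theta)$, the $t_b$ are independent, with densities proportional to $w(t)\prod_iQ_t(V_{bi})$. Each density vanishes at the ends of $I$ and has logarithmic derivative $H_b$. Integration by parts gives
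\[\PE_0\big[(\hat t_b-t_b)H_b\mid\mathbf V,\hat\theta\big]=1.\]
Hence $F=m^{-1}\sum_b(\hat t_b-t_b)H_b$ satisfies $\PE_0(F-1)^2\le Cn/m$.

Now fix $(\mathbf t,\mathbf V)$. The two experiments differ only in the laws of the $m$ independent tuples $(z_b,a_{b1},\ldots,a_{bn})$. By Lemma \ref{lem:embed}(ii), $\hat\theta$ is obtained from these tuples by a mixture of circuits of polynomial size. Changing one tuple at a time, we see that any test of $\hat\theta$ of polynomial size has conditional probabilities under $\PP_0$ and $\PP_1$ that differ by at most $m\eta$. The test is allowed to depend on $(\mathbf t,\mathbf V)$.

Applying this to the tests $\{\hat t_1>x\}$ and integrating over $x\in I$, we get
\begin{equation}\label{eq:alg:a}
\PE_1[(\hat t_1-t_1)H_1]=1+O(m\eta\sqrt n)=1+o(1).
\end{equation}
Suppose next that $n/m\to0$. Then $\max_b|H_b|\le m$ with probability tending to one, and on that event $F$ can be evaluated from $\hat\theta$ to within $1/8$ by a circuit of polynomial size. Comparing the computed value with $5/8$ gives
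\begin{equation}\label{eq:alg:b}
\PP_1(F<1/2)\le\PP_0(F<3/4)+m\eta+o(1)\to0.
\end{equation}

\emph{The sufficient procedure sees only $\bar H_b$.} By Lemma \ref{lem:embed}(iii), in Experiment 1 the law of $T(X)$ given $(\mathbf t,\mathbf V)$ is within $Cmne^{-L}$ of a law that depends only on $\mathbf t$ and $(\Sigma_b)_b$. The same is then true of $\tilde\theta$. If this held exactly, the variables $H_b-\bar H_b$ would be independent and centered given $(\mathbf t,(\Sigma_b)_b,\tilde\theta)$. Using (\ref{eq:small}) and (\ref{eq:moments}), we conclude that
\begin{equation}\label{eq:suf:a}
\PE_1[(\tilde t_1-t_1)(H_1-\bar H_1)]=o(1),
\end{equation}
and that, if $n/m\to0$,
\begin{equation}\label{eq:suf:b}
\frac1m\sum_b(\tilde t_b-t_b)(H_b-\bar H_b)\to0\quad\text{in }\PP_1\text{-probability}.
\end{equation}

\emph{Conclusion.} Write
\begin{equation}\label{eq:split}
(\hat t_b-t_b)H_b=(\hat t_b-\tilde t_b)H_b+(\tilde t_b-t_b)\bar H_b+(\tilde t_b-t_b)(H_b-\bar H_b).
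\end{equation}
Take expectations with $b=1$. By (\ref{eq:moments}), (\ref{eq:alg:a}), (\ref{eq:suf:a}) and the Cauchy--Schwarz inequality,
\[n\,\PE_1(\hat t_1-\tilde t_1)^2+\PE_1(\tilde t_1-t_1)^2\ge\frac{1-o(1)}{2C_0^2}.\]
Projection onto $I$ is a contraction and $I$ has length less than one. So the left side is at most $\mathcal R_p+o(1)$, which proves (a).

For (b), average (\ref{eq:split}) over $b$. On the event in the definition of $\mathcal S_p$, (\ref{eq:suf:b}) and Chebyshev's inequality give
\[F\le\frac\epsilon m\sum_b\Big(\frac{|H_b|}{\sqrt n}+|\bar H_b|\Big)+o_{\PP_1}(1)\le2C_0\epsilon+o_{\PP_1}(1)\le\frac14+o_{\PP_1}(1).\]
By (\ref{eq:alg:b}), the probability of that event tends to zero. \qed

\subsection{Proof of Corollary \ref{cor}}\label{sec:proof:cor}
Couple a posterior draw $\theta$ with $\hat\theta$ so that, given $X$, $\hat\theta$ equals the rounding of $\theta$ with probability $1-\Delta(X)$.

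(i) Let $\Pi^0$ be the prior conditioned on vanishing off $G_p$. If that event has prior probability zero, then $\Pi(U(\theta_\star)\mid X)=0$ and there is nothing to prove. Put $\tilde\theta=\theta$ if $\theta$ vanishes off $G_p$, and otherwise let $\tilde\theta$ be a new draw from $\Pi^0(\cdot\mid X)$. Then $\tilde\theta$ has law $\Pi^0(\cdot\mid X)$, so it is a sufficient procedure. Restrict $\hat\theta$ to the edges of $G_p$. The event in the definition of $\mathcal S_p$ has probability at least $\PE_{\theta_\star}[\Pi(U(\theta_\star)\mid X)-\Delta(X)]$, and part (b) of the theorems applies.

(ii) With $\tilde\theta=\theta$ we have $\mathcal R_p\le o(1)+\epsilon^2+n\sup_{\theta_\star}\PE_{\theta_\star}\Delta(X)$. Apply Theorem \ref{thm2}(a) and $\epsilon\le1/8$. \qed

\subsection{Proof of Propositions \ref{prop:quasi} and \ref{prop:prior}}\label{sec:proof:prop}
Let $\mathcal L_j(\vartheta)$ be the conditional log-likelihood at node $j$. Each color has conditional probability at least $c$ at each node. By Chernoff's and Hoeffding's inequalities, for $a_2$ large, the following two statements hold with probability at least $1-(np)^{-2}$. Each assignment of colors to at most ten nodes occurs in at least $cn$ observations. And $\|\nabla\mathcal L_j(\theta_{\star\cdot j})\|_\infty\le C\sqrt{n\log(np)}$ for all $j$.

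Let $\vartheta$ be a point in the support of $\Pi_j$. Then $\xi=\vartheta-\theta_{\star\cdot j}$ has at most ten non-zero entries. Along the segment from $\theta_{\star\cdot j}$ to $\vartheta$, the quantity $-\xi'\nabla^2\mathcal L_j\,\xi$ is the sum over $i$ of the variances of $\sum_k\xi_k\1\{y=Y_k^{(i)}\}$. Here $y$ is a random color that takes each value with probability at least $c$. Each variance is at most $C\|\xi\|_\infty^2$. It is at least $c\|\xi\|_\infty^2$ in any observation where a largest coordinate of $\xi$ has color $0$ and the rest of its support has color $1$, as one sees by comparing $y=0$ with $y=2$. Therefore, for universal $c_1,C_1$,
\[\mathcal L_j(\vartheta)-\mathcal L_j(\theta_{\star\cdot j})\le C_1\log(np)-c_1n\|\xi\|_\infty^2,\]
while the left side is at least $-C_1\log(np)$ at a grid point nearest to $\theta_{\star\cdot j}$. That grid point has the correct support.

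The prior has at most $(11np)^5\le(np)^{15}$ atoms. So the points with more non-zero entries than $\theta_{\star\cdot j}$ have quasi-posterior mass at most $(np)^{15+2C_1-a_0}$. The points with $\|\xi\|_\infty>\epsilon_n$ have mass at most $(np)^{15+2C_1+5a_0-c_1a_1^2}$. Choose $a_0$ and then $a_1$ so that both are at most $(np)^{-4}$. Then increase $a_2$ so that $\epsilon_n<1/2$, in which case all remaining points have the correct support. A union bound over $j$ proves Proposition \ref{prop:quasi}.

For Proposition \ref{prop:prior}, let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,2\epsilon_n]$ and to $1$ on $[3\epsilon_n,\infty)$. For priors $\Pi,\Pi'$ on the compact set $\Theta(G)$, put
\[\Psi(\Pi,\Pi')=\int\PE_{\theta_\star}\Big[\int\chi(\|\theta-\theta_\star\|_\infty)\,\Pi(d\theta\mid X)\Big]\Pi'(d\theta_\star).\]
The sample space is finite and the likelihood is positive and continuous, so $\Psi$ is weakly continuous in $\Pi$. It is linear in $\Pi'$. If $\theta_\star\sim\Pi$ and $\theta$ is a posterior draw, then $(\theta,X)$ and $(\theta_\star,X)$ have the same law. By Proposition \ref{prop:quasi}, both $\theta$ and $\theta_\star$ are then within $\epsilon_n$ of an independent draw $\bar\theta(X)$ from the quasi-posterior, except with probability $2/(np)$. Hence $\Psi(\Pi,\Pi)\le2/(np)$ for every $\Pi$.

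The inequality of \cite{fan72} states that on a compact convex set, a function that is lower semicontinuous in its first argument and concave in its second satisfies $\min_\Pi\sup_{\Pi'}\Psi(\Pi,\Pi')\le\sup_\Pi\Psi(\Pi,\Pi)$. Taking $\Pi'$ to be a point mass completes the proof. \qed

\end{document}
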